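\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\LMM}{\mathcal R}
\newcommand{\Pure}{\mathsf P}
\newcommand{\Gau}{\mathsf G}
\newcommand{\Con}{\mathsf Z}
\newcommand{\dham}{d_{\mathrm{ham}}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\dimA}{\dim_{\mathrm A}}

\title{The Exact Price of Instance-Optimality in\\
Concentrated and Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asi and Duchi showed that the inverse sensitivity mechanism attains the local
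minimax risk of a statistic on every dataset, up to an additive error, once
the privacy parameter is inflated by a logarithmic factor. We determine the
optimal inflation, with no additive error, for statistics with values in an
arbitrary metric space $(\T,d)$ and the loss $d^p$. It is
$\max\{1,\sqrt{\dimA\T/p}\}$ under zero-concentrated or Gaussian differential
privacy and $\max\{1,\dimA\T/(2p)\}$ under pure differential privacy, where
$\dimA$ is the Assouad dimension. A constant inflation is therefore possible
exactly when $\T$ is doubling, and real statistics under squared error need
none. The upper bounds apply an inverse sensitivity mechanism with a nonlinear
score to an adaptively quantized statistic. The lower bound for concentrated
privacy combines packings at many scales, using a different R\'enyi order at
each.
\end{abstract}

\section{Introduction}

We ask how much privacy a single mechanism must give up in order to release a
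statistic $f:\X^n\to\T$ with optimal accuracy on all datasets at once. The
benchmark is the local minimax risk of Asi and Duchi~\cite{AD}, which measures
the difficulty of a dataset $x$ against its hardest alternative. They compare
this benchmark with the \emph{inverse sensitivity mechanism}
\begin{equation}
\P(M(x)=t)\propto e^{-\eps\,\len_f(x;t)/2},\qquad
\len_f(x;t)=\min\{\dham(x,y):f(y)=t\}, \tag{M.1}\label{mech:old}
\end{equation}
an instance of the exponential mechanism~\cite{MT}, and with a smoothed
version of it. Their general upper bounds~\cite[Thms.~3 and~4]{AD} reach the
benchmark up to an additive error after $\eps$ is replaced by $c\eps$. The
factor $c$ is logarithmic in the size of the range and in the inverse of the
additive error, and is typically of order $\log n$. They obtain a constant $c$
for sample-monotone real statistics, at datasets where the modulus of
continuity is sufficiently regular~\cite[Thm.~5]{AD}.

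We find the best $c$ for every target metric space, with no assumption on $f$
or $x$. Our main concern is concentrated privacy, which bounds the R\'enyi
divergences of all orders. There the benchmark discounts a change of $f$ at
distance $k$ by about $e^{-\eps^2k^2/8}$. No pure private mechanism can follow
this discount (Section~\ref{sec:comparisons}), and the benchmark can change by
an unbounded factor between neighboring datasets. A constant inflation
nevertheless suffices in every space of finite dimension.

\subsection{Problem setting, definitions, and contributions}

Two datasets are neighbors if their Hamming distance $\dham$ is at most one.
We parametrize three notions of privacy on a common scale, writing $\Phi$ for
the standard normal distribution function and $D_\alpha$ for the R\'enyi
divergence.

\begin{definition}
Let $\tau>0$. A mechanism $M$ belongs to the indicated family if, for all
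neighbors $x,x'$ and all measurable sets $S$:
\begin{itemize}
\item $\Pure_\tau$ (pure privacy~\cite{DMNS}):
$\P(M(x)\in S)\le e^\tau\P(M(x')\in S)$;
\item $\Gau_\tau$ (Gaussian privacy~\cite{DRS}):
$\Phi^{-1}(\P(M(x)\in S))\le\Phi^{-1}(\P(M(x')\in S))+\tau$;
\item $\Con_\tau$ ($\tau^2/2$-zero-concentrated privacy~\cite{BS16}):
$D_\alpha(M(x)\,\|\,M(x'))\le\alpha\tau^2/2$ for all $\alpha>1$.
\end{itemize}
\end{definition}
\noindent
All three families are closed under post-processing, and
$\Gau_\tau\subset\Con_\tau$~\cite{DRS}.

Fix a metric space $(\T,d)$ and $p>0$. As in~\cite{AD}, the local modulus of
continuity of $f$ and its local minimax risk for a family $\mathsf M$ are
\[
\omega_f(x;k)=\sup_{\dham(x,y)\le k}d(f(x),f(y)),\qquad
\LMM(x;\mathsf M)=\sup_{x'}\inf_{M\in\mathsf M}\max_{y\in\{x,x'\}}
\E\,d(M(y),f(y))^p.
\]

\begin{definition}\label{def:price}
Let $\mathsf M\in\{\Pure,\Gau,\Con\}$. A number $c\ge1$ is \emph{achievable}
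if there is $C<\infty$ such that for all $\X$, $n$, $\eps\in(0,1]$ and
$f:\X^n\to\T$, some $M\in\mathsf M_{c\eps}$ satisfies
\[
\E\,d(M(x),f(x))^p\le C\,\LMM(x;\mathsf M_\eps)\qquad\text{for all }x\in\X^n.
\]
The \emph{price of instance-optimality} $c^\star_{\mathsf M}(\T,p)$ is the
infimum of the achievable $c$, with $\inf\emptyset=\infty$.
\end{definition}

\begin{definition}[\cite{Assouad}]
A set is $r$-separated if its distinct points are at distance at least $r$.
For $A,s>0$, the space $\T$ is \emph{$(A,s)$-homogeneous} if for all
$0<r\le R$, every $r$-separated subset of a closed ball of radius $R$ has at
most $A(R/r)^s$ points. The \emph{Assouad dimension} $\dimA\T$ is the infimum
of the $s$ for which this holds with some $A$.
\end{definition}
\noindent
For a normed space this is the linear dimension. It is finite exactly when
$\T$ is doubling.

\subsubsection{Contributions and outline}

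Our main result is the following.

\begin{theorem}\label{thm:main}
For every metric space $\T$ and every $p>0$,
\[
c^\star_{\Gau}(\T,p)=c^\star_{\Con}(\T,p)
=\max\bigg\{1,\sqrt{\frac{\dimA\T}{p}}\bigg\},
\qquad
c^\star_{\Pure}(\T,p)=\max\bigg\{1,\frac{\dimA\T}{2p}\bigg\}.
\]
The value $c=1$ is achievable for $\Gau$ and $\Con$ when $\dimA\T<p$, and for
$\Pure$ when $\dimA\T<2p$.
\end{theorem}

\paragraph{Lower bounds.}
Section~\ref{sec:lower} computes the local minimax risk to the precision that
Theorem~\ref{thm:main} requires. It then shows that achievability of $c$
bounds the dimension of $\T$ (Theorem~\ref{thm:lower}), already for binary
data and one fixed $\eps$.

\paragraph{Optimal mechanisms.}
Section~\ref{sec:upper} gives the matching upper bounds
(Theorems~\ref{thm:gauss} and~\ref{thm:pure}). For a fixed space of finite
dimension they remove the logarithmic factor and the additive error
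of~\cite[Thms.~3 and~4]{AD}, and they need neither hypothesis
of~\cite[Thm.~5]{AD}. Together, Theorems~\ref{thm:lower}--\ref{thm:pure} prove
Theorem~\ref{thm:main}. Section~\ref{sec:comparisons} gives examples and
states what remains open.

\paragraph{Notation.}
We write $u_+=\max\{u,0\}$. In the upper bounds, $C$ and the constants in
$O(\cdot)$ depend only on $(A,s,p,c)$.

\subsection{Background and related work}

The closest work is~\cite{AD}, from which we take the benchmark, the notion of
inflation and the score $\len$. Its companion~\cite{AD2} treats vector-valued
statistics under further assumptions, and Durfee~\cite{Du23,Du25} develops
variants of~\eqref{mech:old}. The same mechanism underlies the reductions from
robustness to privacy of~\cite{AUZ,HKMN}, whose pure private guarantees pay
for the logarithm of a volume ratio. The shifted inverse mechanism~\cite{FDY}
and its black-box extensions~\cite{LRSS,SS} bound the error by the variation
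of $f$ over a neighborhood whose radius grows with the size of the range;
\cite{SS} includes a version for concentrated privacy. High-dimensional
functions are studied in~\cite{AAS}, and sharp local bounds for particular
moments appear in~\cite{Ta}.

Smooth sensitivity~\cite{NRS} calibrates noise to a data-dependent scale that
changes by a bounded factor between neighbors. Noise distributions for it are
known under pure~\cite{NRS,HT} and concentrated~\cite{BS19} privacy, in both
cases with a discount exponential in the distance. We know of no earlier
mechanism that attains the Gaussian discount for all statistics, nor of an
earlier characterization for general metric spaces.

Several ingredients are borrowed. Our scale in the pure case is a smooth upper
bound in the style of~\cite{NRS}, applied to the modulus. In the concentrated
case it is a version of the inf--sup convolution of Lasry and Lions~\cite{LL}.
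Scoring different candidates on different scales is the idea of the
generalized exponential mechanism~\cite{RS}. The lower bound extends the
packing arguments of~\cite{HaT,BS16}, with weights suggested by Hardy's
inequality; in the pure case it is an ordinary packing argument.

\section{Lower bounds}\label{sec:lower}

\subsection{The local minimax risk}

For pure privacy, \cite[Thm.~2]{AD} bounds the local minimax risk from below
with the discount $e^{-\eps k}$ and from above with $e^{-\eps k/2}$. To find
$c^\star$ we need the correct constant in the exponent. The proof of the next
result is in Appendix~\ref{app:lmm}.

\begin{proposition}\label{prop:lmm}
Let $\eps\in(0,1]$ and write $\omega_k=\omega_f(x;k)$. Then
\begin{gather*}
2^{-p-2}\max_k\omega_k^p\,e^{-\eps k/2}\le\LMM(x;\Pure_\eps)
\le\max_k\omega_k^p\,e^{-\eps k/2},\\
2^{-p}\max_k\omega_k^p\,e^{-(\eps k+4)^2/8}\le\LMM(x;\Con_\eps)
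\le\LMM(x;\Gau_\eps)\le\max_k\omega_k^p\,e^{-\eps^2k^2/8}.
\end{gather*}
\end{proposition}

\subsection{Dimension as an obstruction}

The first part of the next theorem pairs the larger of the two concentrated
families with the larger of the two benchmarks, so it applies to both $\Gau$
and $\Con$.

\begin{theorem}\label{thm:lower}
Fix $\eps\in(0,1]$ and $c,C\ge1$.
\begin{enumerate}
\item[(a)] Suppose that for every $n$ and $f:\{0,1\}^n\to\T$, some
$M\in\Con_{c\eps}$ has $\E\,d(M(x),f(x))^p\le C\LMM(x;\Gau_\eps)$ for all $x$.
Then $\dimA\T\le c^2p$.
\item[(b)] If the same holds with $\Pure_{c\eps}$ and $\LMM(x;\Pure_\eps)$,
then $\dimA\T\le2cp$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, places a tree of nested packings of
$\T$ in the Hamming cube. Comparing the root directly with the leaves gives
(b), but it gives only $4c^2p$ in (a). We gain the factor four by adding up
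the probabilities of sibling subtrees at every level.

\section{Quantized inverse sensitivity mechanisms}\label{sec:upper}

The logarithmic factor for~\eqref{mech:old} comes from the number of values
that $f$ takes near $x$. We therefore round $f(y)$, at each dataset $y$, to a
net whose mesh is adapted to the benchmark at $y$. This reduces the number of
nearby values to a quantity that depends only on the distance and on the
geometry of $\T$.

Throughout this section $\T$ is $(A,s)$-homogeneous and $\eps\in(0,1]$. We may
assume that $f$ is not constant. We may also assume that its image is bounded,
since otherwise the local minimax risk is infinite. For integers $a\ge1$ let
\[
\B_x(a)=\{y:\eps\,\dham(x,y)\le a\},\qquad
D_x(a)=\operatorname{diam}f(\B_x(a)),\qquad
w_x(a)=-p\log D_x(a).
\]
Then $w_x(a)\in(-\infty,\infty]$ is nonincreasing in $a$, and it is finite and
constant for $a\ge\eps n$. Moreover,
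\begin{equation}\label{eq:interleave}
w_x(a+j)\le w_y(a)\qquad\text{whenever }y\in\B_x(j).
\end{equation}
For each $\sigma>0$ fix a maximal $\sigma$-separated set $\T_\sigma\subset\T$.
To \emph{round a point at scale $\sigma$} is to replace it by a point of
$\T_\sigma$ within distance $\sigma$ of it.

\subsection{Instance-optimality under concentrated privacy}

\begin{theorem}\label{thm:gauss}
Let $c\ge1$ and $c^2>s/p$. There is $C=C(A,s,p,c)$ such that for every
$f:\X^n\to\T$ and $\eps\in(0,1]$, mechanism~\eqref{mech:gauss} below belongs
to $\Gau_{c\eps}$ and satisfies
\[
\E\,d(M(x),f(x))^p\le C\,\LMM(x;\Con_\eps)\qquad\text{for all }x\in\X^n.
\]
\end{theorem}

Define $b(x)=\min_a\{w_x(a)+(a+4)^2/8\}$. Since
$D_x(a)\le2\omega_f(x;\lfloor a/\eps\rfloor)$, Proposition~\ref{prop:lmm}
gives
\begin{equation}\label{eq:bench}
e^{-b(x)}\le4^p\,\LMM(x;\Con_\eps).
\end{equation}
The obvious rounding scale $e^{-b(y)/p}$ is too coarse: a neighbor $x$ of $y$
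may have a far smaller benchmark, and would often output the value rounded for
$y$. We instead fix $\lambda\in(1,2]$ with $\beta:=\lambda s/p<c^2$ and set
\begin{equation}\label{eq:G}
G_y(u)=\min_{a\ge1}\Big\{w_y(a)+\frac\lambda8(a+u)^2\Big\}-\frac\lambda2u^2,
\qquad J(y)=\max_{u\ge0}G_y(u).
\end{equation}
The function $G_y$ is continuous, and it is a minimum of affine functions
minus $3\lambda u^2/8$. It therefore has a unique maximizer $h(y)\ge0$, and
\begin{equation}\label{eq:concave}
G_y(u)\le J(y)-\frac{3\lambda}8(u-h(y))^2\qquad\text{for }u\ge0.
\end{equation}

The number $J(y)$ will set the rounding scale, and $h(y)$ will select a score
from the family
\[
\Psi_h(l)=\frac{l^2}2-\frac{(l-h)_+^2}4,\qquad h,l\ge0.
\]
This function is nondecreasing in $h$ and continuously differentiable in $l$,
with $l/2\le\Psi_h'(l)\le l$. Hence $l^2/4\le\Psi_h(l)\le l^2/2$. It is chosen
for the identity
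\begin{equation}\label{eq:split}
\Psi_h(l)=N_h(l)+\tfrac12\Psi_h'(l)^2,\qquad
N_h(l):=\tfrac18\big((l+h)^2-4h^2\big)_+.
\end{equation}
The first term pays for the number of candidate outputs at distance $l$. The
second leaves a Gaussian tail for the privacy loss, which is governed by
$\Psi_h'(l)$.

\begin{lemma}\label{lem:scale}
Let $j\ge1$ be an integer, $y\in\B_x(j)$, $h=h(y)$ and
$\kappa=(\lambda-1)/16$. Then
\begin{enumerate}
\item[(i)] $d(f(x),f(y))^p\le\exp(-J(y)+\lambda N_h(j))$;
\item[(ii)] $J(y)\le J(x)+\lambda(jh+j^2/2)$ and
$|\sqrt{h(x)}-\sqrt{h(y)}|\le\sqrt{2j}$;
\item[(iii)] $b(x)\le J(y)+\Psi_h(j)+4j+8-\kappa(j^2+h^2)$.
\end{enumerate}
\end{lemma}

We now discretize. For a constant $K\ge1$ let
\[
H(y)=\big(\lfloor\sqrt{h(y)}\rfloor+1\big)^2,\qquad
\sigma(y)=K\exp\Big(-\frac{H(y)}p\Big\lfloor\frac{J(y)}{H(y)}\Big\rfloor\Big),
\]
and let $z(y)$ be $f(y)$ rounded at scale $\sigma(y)$. The \emph{quantized
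statistic} is $g(y)=(H(y),\sigma(y),z(y))$, and we call $(H(y),\sigma(y))$ its
\emph{label}.

\begin{lemma}\label{lem:count}
For every $x$ and integer $j\ge1$, at most $50j^3$ labels occur in
$g(\B_x(j))$. The number of elements of $g(\B_x(j))$ with label $(H,\sigma)$
is at most
\[
2^sA\max\big\{1,\;K^{-s}\exp\big(\beta N_H(j)+2\beta j^{3/2}\big)\big\}.
\]
\end{lemma}

In particular, $g$ has finite range. The mechanism draws $t=(H,\sigma,z)$ from
this range with
\begin{equation}
\P(t)\propto\exp\Big(-\eta\,l-\gamma\,\Psi_H\big((l-L)_+\big)\Big),
\qquad l=\eps\,\len_g(x;t), \tag{M.2}\label{mech:gauss}
\end{equation}
and releases $z$. Here $\gamma$ is slightly below $c^2$, $\eta$ is small, and
$L$ and $K$ are large; all four depend only on $(A,s,p,c)$. We prove the two
lemmas in Appendix~\ref{app:lemmas} and the theorem in
Appendix~\ref{app:gauss}.

\subsection{Instance-optimality under pure privacy}

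Under pure privacy the benchmark varies slowly and can serve as the scale
itself. Let $b_0(y)=\min_a\{w_y(a)+a/2\}$ and
$\sigma_0(y)=Ke^{-\lfloor b_0(y)\rfloor/p}$. Let $z_0(y)$ be $f(y)$ rounded at
scale $\sigma_0(y)$, and put $g_0(y)=(\sigma_0(y),z_0(y))$. The mechanism
draws $t=(\sigma,z)$ from the range of $g_0$ with
\begin{equation}
\P(t)\propto\exp\big(-\eta\,l-\gamma\,(l-L)_+\big),
\qquad l=\eps\,\len_{g_0}(x;t), \tag{M.3}\label{mech:pure}
\end{equation}
and releases $z$. Most of the mass lies where the slope is $\eta$, so the
normalizing constant barely changes between neighbors. This saves the factor
two in the usual analysis of the exponential mechanism.
Appendix~\ref{app:pure} chooses the parameters and proves the following.

\begin{theorem}\label{thm:pure}
Let $c\ge1$ and $c>s/(2p)$. There is $C=C(A,s,p,c)$ such that for every
$f:\X^n\to\T$ and $\eps\in(0,1]$, mechanism~\eqref{mech:pure} belongs to
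$\Pure_{c\eps}$ and satisfies
$\E\,d(M(x),f(x))^p\le C\,\LMM(x;\Pure_\eps)$ for all $x$.
\end{theorem}

\section{Comparisons and consequences}\label{sec:comparisons}

\paragraph{Real and vector statistics.}
For $\T=\R$ and squared error, every statistic has a mechanism in $\Gau_\eps$
whose risk is within a numerical constant of $\LMM(x;\Con_\eps)$ at every
dataset. This is local minimax optimality in the strict sense
of~\cite[Def.~3]{AD}, with no inflation. For absolute error, any $c>1$
suffices. For $\R^k$ with any norm and $p=1$, the price is $\sqrt k$ under
concentrated privacy and $\max\{1,k/2\}$ under pure privacy.

\paragraph{Pure mechanisms miss the concentrated benchmark.}
Let $f$ be the majority of $n=2k-1$ bits. At the two constant datasets,
$\LMM(x;\Gau_\eps)\le e^{-\eps^2k^2/8}$. By the midpoint argument of
Appendix~\ref{app:lmm}, every $M\in\Pure_{c\eps}$ has risk at least
$2^{-p-1}e^{-c\eps k}$ at one of them. A bounded ratio thus forces $c$ to grow
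linearly in $n$ for fixed $\eps$. This applies in particular
to~\eqref{mech:old}.

\paragraph{Other losses.}
If $\ell^{1/p}$ is concave, nondecreasing and zero only at zero, then
$\ell(d)^{1/p}$ is a metric, so Theorem~\ref{thm:main} also covers the loss
$\ell(d)$. For example, $\R$ with the metric $\min\{|s-t|,1\}$ has infinite
dimension. No constant inflation is achievable for this truncated loss.

\paragraph{Limitations.}
We do not decide achievability at the boundary, where $c^2=\dimA\T/p$ or
$c=\dimA\T/(2p)$, and our constant $C$ deteriorates as $c$ approaches it. Like
\eqref{mech:old}, the mechanisms need not be efficiently computable for
general $f$. We make no claim about the benchmarks for $(\eps,\delta)$-privacy
or for R\'enyi privacy of a single order.

\appendix

\section{Proofs of lower bounds (Section~\ref{sec:lower})}

We use the probability preservation inequality for R\'enyi
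divergences~\cite{Mi}, which is H\"older's inequality with
$\alpha=q/(q-1)$. For $M\in\Con_\tau$, neighbors $x,x'$ and $q>1$, it reads
\begin{equation}\label{eq:holder}
\P(M(x')\in S)\ge\P(M(x)\in S)^q\exp\Big(-\frac q{q-1}\cdot\frac{\tau^2}2\Big).
\end{equation}
Optimizing over $q$ shows that $\sqrt{-\log\P(M(x)\in S)}$ changes by at most
$\tau/\sqrt2$ between neighbors.

\subsection{Proof of Proposition~\ref{prop:lmm}}\label{app:lmm}

Let $\dham(x,x')=k$ and $\Delta=d(f(x),f(x'))$. For the upper bounds, on input
$y$ release $f(x')$ if $\dham(x,y)+W/\eps>k/2$, and $f(x)$ otherwise. This
mechanism is in $\Pure_\eps$ for standard Laplace $W$ and in $\Gau_\eps$ for
standard normal $W$. Its risk at $x$ and at $x'$ is $\Delta^p\,\P(W>\eps k/2)$,
and $\Delta\le\omega_k$. The usual tail bounds give the claims.

For the lower bounds, choose a dataset $y$ within distance $(k+1)/2$ of both
$x$ and $x'$. The sets $\{t:d(t,f(x))\ge\Delta/2\}$ and
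$\{t:d(t,f(x'))\ge\Delta/2\}$ cover $\T$, so one of them has probability at
least $1/2$ under $M(y)$. At the corresponding dataset $x$ or $x'$, that set
has probability at least $e^{-\eps(k+1)/2}/2\ge e^{-\eps k/2}/4$ if
$M\in\Pure_\eps$. If $M\in\Con_\eps$, it has probability at least
\[
\exp\Big(-\Big(\sqrt{\log2}+\frac{\eps(k+1)}{\sqrt8}\Big)^2\Big)
\ge e^{-(\eps k+4)^2/8}.
\]
Multiply by $(\Delta/2)^p$ and take the supremum over $x'$, noting that both
discounts decrease in $k$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\phi(k)=\eps^2k^2/8$ in case (a) and $\phi(k)=\eps k/2$ in case (b). In
both cases $\phi(k)-\phi(k-1)\ge\eps^2/8$ for $k\ge1$. Put
\[
K_0=\frac2{1-e^{-\eps^2/(8p)}},\qquad K_1=2K_0(2C)^{1/p}.
\]
Let $S_0$ be a nonempty finite $r$-separated subset of a ball of radius
$R\ge r$, and let $\Lambda=\log(R/r)$. Implied constants below do not depend
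on $(S_0,r,R)$.

\paragraph{The statistic.}
Let $r_i=(r/K_1)e^{\phi(i)/p}$, and let $m\ge1$ be the least integer with
$r_m>2R$. Then
\begin{equation}\label{eq:depth}
\phi(m-1)\le p\Lambda+p\log(2K_1)<\phi(m).
\end{equation}
For $1\le i\le m$ let $S_i$ be a maximal $r_i$-separated subset of $S_{i-1}$.
The set $S_m$ is a single point. Form a tree whose level $i$ is a copy of
$S_i$, taking as the parent of a point of $S_{i-1}$ a nearest point of $S_i$.
The parent is within distance $r_i$. Two leaves with a common ancestor at
level $k$ are therefore within distance $2\sum_{i=1}^kr_i\le K_0r_k$ in $\T$.

Let $n$ be the number of nodes. For a node $v$, let $x_v\in\{0,1\}^n$ be the
indicator of $v$ and its ancestors. A node and its parent give neighboring
datasets. Two leaves whose lowest common ancestor is at level $k$ give
datasets at distance $2k$. Define $f(x)$ to be a leaf $v\in S_0$ minimizing
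$\dham(x,x_v)$.

If $v$ is a leaf and $\dham(x,x_v)\le k$, then $\dham(x_{f(x)},x_v)\le2k$.
Hence $\omega_f(x_v;k)\le K_0r_k$ for all $k$. By Proposition~\ref{prop:lmm},
the mechanism $M$ in the hypothesis has risk at most
$C(K_0r/K_1)^p=(r/2)^p/2$ at $x_v$. By Markov's inequality, $M(x_v)$ lies in
the open ball of radius $r/2$ about $v$ with probability at least $1/2$. These
balls are disjoint.

For any node $v$, let $\pi_v$ be the probability that $M(x_v)$ lies in the
ball of some leaf descending from $v$. Put
\[
\nu_i=\log|S_i|,\qquad
u_i=-\log\Big(\frac1{|S_i|}\sum_{v\text{ at level }i}\pi_v\Big).
\]
Then $u_0\le\log2$, $u_m\ge0$, and $\nu_0\ge\dots\ge\nu_m=0$.

\paragraph{Part (b).}
Pure privacy gives $\pi_v\ge e^{-c\eps}\sum_{v'}\pi_{v'}$, the sum being over
the children of $v$. Hence $\nu_0\le c\eps m+\log2$, which is at most
$2cp\Lambda+O(1)$ by~\eqref{eq:depth}. Since $S_0$ was arbitrary,
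$\dimA\T\le2cp$.

\paragraph{Part (a).}
Let $\rho=c^2\eps^2/2$. Apply~\eqref{eq:holder} to every edge between levels
$i-1$ and $i$, sum, and use Jensen's inequality for $\pi\mapsto\pi^q$. This
gives
\[
\nu_{i-1}-\nu_i\le q\,u_{i-1}-u_i+\frac{q}{q-1}\rho\qquad\text{for all }q>1.
\]
Fix $\theta\in(0,1]$ and let $W_i=(i+\theta m)^2$. Take $q=W_i/W_{i-1}$,
divide by $W_i$ and sum over $i$. The terms in $u_i$ telescope, leaving
\begin{equation}\label{eq:hardy}
\sum_{i=1}^m\frac{\nu_{i-1}-\nu_i}{W_i}
\le\frac{\log2}{W_0}+\rho\sum_{i=1}^m\frac1{2i+2\theta m-1}.
\end{equation}
With $\theta=1$ this yields $\nu_0\le4m^2(\log2+\rho/2)=O(\Lambda+1)$. Thus
$s:=\dimA\T$ is finite, and we may assume $s>0$.

For each $0<s'<s$ there are triples $(S_0,r,R)$ with $\nu_0-s'\Lambda$
arbitrarily large, and the bound just proved forces $\Lambda$ to be large as
well. We can therefore choose a sequence of triples with $\Lambda\to\infty$
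and $\nu_0\ge(s-o(1))\Lambda$. Along this sequence $m\to\infty$, and
$\Lambda=\eps^2m^2/(8p)+O(m)$ by~\eqref{eq:depth}. Homogeneity with exponents
arbitrarily close to $s$ gives, uniformly in $i\le m$,
\[
\nu_i\le s\big(\log(R/r_i)\big)_++o(m^2)
=s\Big(\Lambda-\frac{\eps^2i^2}{8p}\Big)+o(m^2).
\]
Hence $\nu_0-\nu_i\ge\mu i^2-o(m^2)$, where $\mu=s\eps^2/(8p)$. The weights
$1/W_i$ are positive and decreasing, so summation by parts bounds the left
side of~\eqref{eq:hardy} from below by
\[
\mu\sum_{i=1}^m\frac{2i-1}{(i+\theta m)^2}-\frac{o(m^2)}{W_1}.
\]
Let $m\to\infty$ with $\theta$ fixed. Both sums converge to integrals, and we
obtain
\[
2\mu\Big(\log\Big(1+\frac1\theta\Big)-\frac1{1+\theta}\Big)
\le\frac\rho2\log\Big(1+\frac1\theta\Big).
\]
Letting $\theta\to0$ gives $4\mu\le\rho$, which is $s\le c^2p$. \qed

\section{Proofs of upper bounds (Section~\ref{sec:upper})}

\subsection{Proofs of Lemmas~\ref{lem:scale} and~\ref{lem:count}}
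\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
(i) Taking $a=j$ in~\eqref{eq:G} gives $J(y)=G_y(h)\le w_y(j)+\lambda N_h(j)$.
Also $d(f(x),f(y))^p\le e^{-w_y(j)}$, because $x\in\B_y(j)$.

(ii) By~\eqref{eq:interleave} with $x$ and $y$ exchanged,
$G_y(u)+\lambda u^2/2\le G_x(u+j)+\lambda(u+j)^2/2$. Put $u=h$, write
$h'=h(x)$, and apply~\eqref{eq:concave} to $G_x$:
\[
J(y)\le J(x)-\frac{3\lambda}8(h+j-h')^2+\lambda\Big(jh+\frac{j^2}2\Big).
\]
This proves the first claim. Adding the same inequality with $x$ and $y$
exchanged gives
\[
(h-h')^2\le\tfrac43j(h+h')+\tfrac13j^2.
\]
Let $v_\pm=(\sqrt h\pm\sqrt{h'})^2$. Since $(h-h')^2=v_-v_+$ and
$h+h'\le v_+$, we have $(v_--4j/3)\,v_+\le j^2/3$. As $v_+\ge v_-$, this is
impossible if $v_->2j$.

(iii) Let $l=j+4$. By~\eqref{eq:interleave},
$b(x)\le\min_a\{w_y(a)+(a+l)^2/8\}$. The Cauchy--Schwarz inequality gives
$(a+l)^2\le\lambda(a+l/\lambda)^2+(1-1/\lambda)l^2$. Combining these
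with~\eqref{eq:concave},
\[
b(x)\le G_y(l/\lambda)+\frac{l^2}{2\lambda}+\Big(1-\frac1\lambda\Big)\frac{l^2}8
\le J(y)+\frac{l^2}8+\frac{3lh}4-\frac{3\lambda h^2}8.
\]
Consequently
\begin{align*}
J(y)+\Psi_h(l)-b(x)
&\ge\tfrac38(l-h)^2-\tfrac14(l-h)_+^2+\tfrac38(\lambda-1)h^2\\
&\ge\tfrac18(l-h)^2+\tfrac38(\lambda-1)h^2\;\ge\;\kappa(l^2+h^2),
\end{align*}
where the last step uses $l^2+h^2\le2(l-h)^2+3h^2$ and $\lambda\le2$. Finally,
$l\ge j$ and $\Psi_h(l)\le\Psi_h(j)+4j+8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
By Lemma~\ref{lem:scale}(ii), $H$ takes at most $2\sqrt{2j}+2\le5j$ values on
$\B_x(j)$. If $y,y'\in\B_x(j)$ share the value $H$, the same part with radius
$2j$ gives $|J(y)-J(y')|\le\lambda(2jH+2j^2)\le8j^2H$. So each $H$ occurs with
at most $8j^2+2\le10j^2$ scales, and there are at most $50j^3$ labels.

Let $y\in\B_x(j)$ have label $(H,\sigma)$, and let $h=h(y)$. We claim that
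$N_h(j)\le N_H(j)+2j^{3/2}$. If $h\ge j$, then $N_h(j)=0$. Otherwise
$0\le H-h\le2\sqrt h+1\le3\sqrt j$, and the claim follows because
$h\mapsto N_h(j)$ is $(j/2)$-Lipschitz. Since $e^{-J(y)/p}\le\sigma/K$,
Lemma~\ref{lem:scale}(i) now gives
\[
d(z(y),f(x))\le\sigma\Big(1+K^{-1}
\exp\Big(\frac\lambda p\big(N_H(j)+2j^{3/2}\big)\Big)\Big).
\]
The set $\T_\sigma$ is $\sigma$-separated, so homogeneity gives the stated
count.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

We first give a criterion for Gaussian privacy along a path of distributions.

\begin{lemma}\label{lem:path}
Let $0<\gamma'<c^2$. There is $\eta=\eta(\gamma',c)\in(0,1]$ with the
following property. Let $P_u(t)\propto e^{-\psi_u(t)}$, $u\in[0,1]$, be
distributions on a finite set, with $\psi_u(t)$ continuously differentiable in
$u$. Suppose that for each $u$ there is a function $V_u\ge0$ with
\[
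|\partial_u\psi_u(t)|\le\eps(\eta+V_u(t))\quad\text{for all }t,\qquad
\E_{P_u}\big[e^{V_u^2/(2\gamma')}-1\big]\le\eta.
\]
Then $|\Phi^{-1}(P_0(S))-\Phi^{-1}(P_1(S))|\le c\eps$ for every nonempty
proper subset $S$.
\end{lemma}

\begin{proof}
Let $\pi=\pi(u)=P_u(S)$ and $I=\Phi'\circ\Phi^{-1}$. The derivative of
$\Phi^{-1}(\pi)$ is $\pi'/I(\pi)$, so it suffices to prove
$|\pi'|\le c\eps I(\pi)$ at each $u$. Neither side changes when $S$ is
replaced by its complement, so assume $\pi\le1/2$.

We have $\pi'=-\pi\,(\E[\partial_u\psi_u\mid S]-\E[\partial_u\psi_u])$. Apply
Jensen's inequality to the nonnegative convex function
$e^{v^2/(2\gamma')}-1$, conditionally on $S$ and unconditionally. This bounds
$\E[V_u\mid S]$ and $\E[V_u]$, and yields
\[
\frac{|\pi'|}{\eps\pi}
\le2\eta+\sqrt{2\gamma'\log(1+\eta/\pi)}+\sqrt{2\gamma'\eta}.
\]
The normal tail asymptotics give $I(\pi)/\pi\sim\sqrt{2\log(1/\pi)}$ as
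$\pi\to0$. Since $\gamma'<c^2$, there is $\pi_0\in(0,1/2)$ such that the right
side is at most $cI(\pi)/\pi$ for all $\pi\le\pi_0$ and all $\eta\le1$. On
$[\pi_0,1/2]$, the function $I(\pi)/\pi$ has a positive minimum, while the
right side tends to zero uniformly as $\eta\to0$. A small enough $\eta$
therefore works.
\end{proof}

\paragraph{Parameters.}
Recall that $\beta<c^2$ and $c\ge1$. Choose $\gamma$ and $\gamma'$ with
\[
\max\Big\{\frac{c^2+\beta}2,\,1-\kappa\Big\}<\gamma<\gamma'<c^2.
\]
Then $\gamma>\beta$ and $2\gamma-\beta>1$. Put
$\zeta=\gamma(1-\gamma/\gamma')/8>0$, and take $\eta$ from
Lemma~\ref{lem:path}. Choose an integer $L\ge1$, and after it $K\ge1$, so that
\begin{gather}
e\cdot2^sA\sum_{j>L}50j^3e^{-\eta(j-2)}\le\eta,\label{eq:L}\\
s\log K\ge\sup_{j\ge1}\Big\{\frac{\beta(L+2)j}2+2\beta j^{3/2}
-\zeta(j-L-2)_+^2\Big\}.\label{eq:K}
\end{gather}

\paragraph{Privacy.}
Let $x,x'$ be neighbors. For $t=(H,\sigma,z)$ in the range of $g$ and
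$u\in[0,1]$, set
\begin{gather*}
l_u=\eps\big((1-u)\,\len_g(x;t)+u\,\len_g(x';t)\big),\qquad r=(l_u-L)_+,\\
\psi_u(t)=\eta l_u+\gamma\Psi_H(r),\qquad V_u(t)=\gamma\Psi_H'(r).
\end{gather*}
Then $P_0$ and $P_1$ are the distributions~\eqref{mech:gauss} at $x$ and $x'$.
The function $\psi_u(t)$ is continuously differentiable in $u$ because
$\Psi_H'(0)=0$. Since $\len_g$ is $1$-Lipschitz in the dataset,
$|\partial_u\psi_u|\le\eps(\eta+V_u)$. It remains to verify the moment
condition of Lemma~\ref{lem:path}.

The candidate $g(x)$ has $l_u\le1$, so $\sum_te^{-\psi_u(t)}\ge1/e$. Only
candidates with $l_u>L$ have $V_u>0$. For such a candidate let
$j=\lceil l_u\rceil+1$. Then $j>L$, $t\in g(\B_x(j))$, and
$(j-L-2)_+\le r\le j$. By~\eqref{eq:split} and $\Psi_H'(r)\ge r/2$,
\begin{align*}
-\psi_u(t)+\frac{V_u(t)^2}{2\gamma'}
&=-\eta l_u-\gamma N_H(r)
-\frac\gamma2\Big(1-\frac\gamma{\gamma'}\Big)\Psi_H'(r)^2\\
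&\le-\eta(j-2)-\beta N_H(r)-\zeta r^2.
\end{align*}
The function $N_H$ is $(j/2)$-Lipschitz on $[0,j]$, so
$N_H(r)\ge N_H(j)-(L+2)j/2$. By~\eqref{eq:K},
\[
\beta N_H(r)+\zeta r^2\ge\big(\beta N_H(j)+2\beta j^{3/2}-s\log K\big)_+.
\]
This cancels the maximum in Lemma~\ref{lem:count}. The candidates with a given
$j$ and a given label thus contribute at most $2^sAe^{-\eta(j-2)}$ to the sum
of $\exp(-\psi_u+V_u^2/(2\gamma'))$. Summing over labels and over $j>L$, and
using~\eqref{eq:L}, gives $\E_{P_u}[e^{V_u^2/(2\gamma')}-1]\le\eta$. By
Lemma~\ref{lem:path} and post-processing, $M\in\Gau_{c\eps}$.

\paragraph{Accuracy.}
Fix $x$. The candidate $g(x)$ has weight one in~\eqref{mech:gauss}, so the
probability of any candidate is at most its unnormalized weight. Assign
$t=(H,\sigma,z)$ to the shell $j=\lfloor\eps\,\len_g(x;t)\rfloor+1$, and
choose $y\in\B_x(j)$ with $g(y)=t$. Since $\Psi_H'\le j$ on $[0,j]$,
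\begin{equation}\label{eq:shell}
\P(t)\le\exp\big(-\gamma\Psi_H(j)+\gamma(L+1)j\big),\qquad
d(z,f(x))\le\sigma+D_x(j).
\end{equation}
We divide shell $j$ into two parts.

\emph{Candidates with $\sigma\ge D_x(j)$.} These lie within $2\sigma$ of
$f(x)$, so there are at most $2^sA$ of them for each label. Let $h=h(y)$, and
note that $h\le H\le2h+2$, so $H-\kappa h^2=O(1)$. By
Lemma~\ref{lem:scale}(iii) and $\Psi_h\le\Psi_H$, the loss is at most
\[
(2\sigma)^p\le(2K)^pe^{H-J(y)}
\le\exp\big(-b(x)+\Psi_H(j)-\kappa j^2+O(j)\big).
\]
Because $\gamma>1-\kappa$, we have $(1-\gamma)\Psi_H(j)\le\kappa j^2/2$.
By~\eqref{eq:shell}, this part of the shell contributes at most
$Cj^3\exp(-b(x)-\kappa j^2/2+O(j))$ to the risk.

\emph{Candidates with $\sigma<D_x(j)$.} By the definition of $b$, the loss is
at most $(2D_x(j))^p\le2^p\exp(-b(x)+(j+4)^2/8)$. By~\eqref{eq:split},
\[
\gamma\Psi_H(j)-\beta N_H(j)
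=(\gamma-\beta)\Psi_H(j)+\frac\beta2\Psi_H'(j)^2
\ge\frac{2\gamma-\beta}8j^2.
\]
By Lemma~\ref{lem:count} and~\eqref{eq:shell}, this part contributes at most
\[
Cj^3\exp\Big(-b(x)-\frac{2\gamma-\beta-1}8j^2+O(j^{3/2})\Big).
\]

Both bounds are summable over $j\ge1$. The risk is therefore at most
$Ce^{-b(x)}$, and~\eqref{eq:bench} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:pure}}\label{app:pure}

In this proof $\beta=\max\{1,s/p\}/2$, so $\beta<c$. Choose
$\gamma\in(\beta,c)$ and let $\eta=(c-\gamma)/3$. Choose an integer $L\ge1$
with
\[
2^sA\sum_{j\ge L}3j\,e^{-\eta(j-1)}\le\frac\eta{e^\gamma-1},
\]
and let $K=e^{\gamma(L+1)/s}$. As in~\eqref{eq:bench},
Proposition~\ref{prop:lmm} gives $e^{-b_0(x)}\le4^{p+1}\LMM(x;\Pure_\eps)$.

For $y\in\B_x(j)$, inequality~\eqref{eq:interleave} gives
$|b_0(x)-b_0(y)|\le j/2$. Hence at most $3j$ scales occur in $g_0(\B_x(j))$.
By the definition of $b_0$, for every $y$ and $a\ge1$,
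\begin{equation}\label{eq:purediam}
D_y(a)^p\le e^{-b_0(y)+a/2}\le(\sigma_0(y)/K)^p\,e^{a/2}.
\end{equation}
Taking $a=j$ and using homogeneity as in Lemma~\ref{lem:count}, we get
\[
|g_0(\B_x(j))|\le3j\,2^sA\max\{1,K^{-s}e^{\beta j}\}.
\]
In particular, the range of $g_0$ is finite. Let $Z_x\ge1$ be the normalizing
constant in~\eqref{mech:pure}. A candidate in the shell $j=\lfloor l\rfloor+1$
lies in $g_0(\B_x(j))$ and has probability at most
$e^{-\eta(j-1)}\min\{1,K^se^{-\gamma j}\}$.

\paragraph{Privacy.}
The last two bounds and the choice of $L$ give
$\P(l>L-1)\le\eta/(e^\gamma-1)$ at every $x$. When $x$ is replaced by a
neighbor $x'$, the exponent in~\eqref{mech:pure} changes by at most
$\eps(\eta+\gamma)$, and by at most $\eps\eta$ if $l\le L-1$. Since
$e^{\eps\gamma}-1\le\eps(e^\gamma-1)$,
\[
\frac{Z_{x'}}{Z_x}\le e^{\eps\eta}\big(1+(e^{\eps\gamma}-1)\,\P(l>L-1)\big)
\le e^{2\eps\eta}.
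\]
The probability of a candidate at $x$ is thus at most
$e^{\eps(\gamma+3\eta)}=e^{c\eps}$ times its probability at $x'$.

\paragraph{Accuracy.}
We show that the losses of the candidates in shell $j$ add up to at most
$Cj^2e^{-b_0(x)+\beta j}$. Since $\gamma>\beta$, summing over shells then
bounds the risk by $Ce^{-b_0(x)}$, as required. For each candidate
$(\sigma,z)$ in the shell, choose $y\in\B_x(j)$ with $g_0(y)=(\sigma,z)$, and
put $\Delta=d(f(x),f(y))$.

Candidates with $\Delta\le\sigma$ lie within $2\sigma$ of $f(x)$. There are at
most $2^sA$ of them for each scale, and each has loss at most
$(2\sigma)^p\le Ce^{-b_0(x)+j/2}$.

If $\Delta>\sigma$, let $a\in\{1,\dots,j\}$ be the least integer with
$D_x(a)\ge\Delta/2$. We claim that $D_y(j+2-a)\ge\Delta/2$. For $a=1$ this
holds because $x\in\B_y(j)$. For $a>1$ we have
\[
\Big\lfloor\frac{a-1}\eps\Big\rfloor+\Big\lfloor\frac{j+2-a}\eps\Big\rfloor
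\ge\Big\lfloor\frac{j+1}\eps\Big\rfloor-1\ge\Big\lfloor\frac j\eps\Big\rfloor
\ge\dham(x,y).
\]
So the balls $\B_x(a-1)$ and $\B_y(j+2-a)$ intersect, and the claim follows
from $D_x(a-1)<\Delta/2$ and the triangle inequality.
Applying~\eqref{eq:purediam} at $x$ and at $y$ now gives
\[
\Delta^p\le2^pe^{-b_0(x)+a/2},\qquad
\Delta\le2\sigma\,e^{(j+2-a)/(2p)}.
\]
Also $d(z,f(x))\le2\Delta$. For a given scale and a given $a$, there are
therefore at most $Ce^{s(j-a)/(2p)}$ such candidates, each with loss at most
$Ce^{-b_0(x)+a/2}$. The product is at most $Ce^{-b_0(x)+\beta j}$. There are
at most $3j$ scales and $j$ values of $a$, which proves the bound for the
shell. \qed

\end{document}
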